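# On the Secrecy Capacity Region of the 2-user Z Interference Channel with an Untrusted Cooperating Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Z interference channel (Z-IC) with a confidential message, a link from the interfering transmitter allows the other transmitter to cancel the interference. This work asks how much of the gain survives when the link has capacity $C$ and the cooperating transmitter may learn only $L$ bits per channel use about the message. That transmitter follows the protocol and does not collude with its receiver. For linear deterministic channels with arbitrary binary matrices, the capacity region is found for all $C$ and $L$. It is the intersection of the secrecy region with a trusted link of capacity $C$ and the region without secrecy with a link of capacity $L$. In the symmetric model with interference exponent $\alpha$, a link that leaks nothing is useless for $\alpha\le1$ and as good as a trusted link for $\alpha\ge3/2$. For the real scalar Gaussian Z-IC under weak secrecy, the region is characterized to within one bit per user for all channel gains, $C$ and $L$. In the symmetric case, this gap vanishes at high SNR for $1<\alpha<2$. For $0<\alpha<1$ and unlimited link capacity, the region is also determined up to a vanishing gap. The converse there uses the sharp form of Young's inequality, and it shows that the intersection formula is not exact for the Gaussian channel.

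## I. Introduction

Transmitter cooperation serves two purposes in an interference-limited system with confidential messages. A transmitter that knows the interference can remove it at its own receiver, and doing so also hides the interfering message from that receiver. Mohapatra, Murthy and Lee [1] studied both benefits for the Z-IC with a one-way cooperative link. Their model assumes complete trust between the transmitters, and their schemes pass confidential data over the link. The message is thus hidden from the neighboring receiver by showing it to the neighboring transmitter. Two questions arise: (a) can a transmitter cancel the interference caused by a message about which it must learn nothing, and (b) which rates are possible when it may learn a limited amount?

In the two-tier network that motivates [1], the link runs from a femtocell to a macro base station. If different operators own the two, the femtocell may want the base station's help without disclosing its user's data.

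### A. Prior work

For trusted transmitters and symmetric gains, [1], [2] found the capacity region of the deterministic model, and the Gaussian sum capacity to within two bits in the weak/moderate interference regime. The secure Z-IC without cooperation was studied in [3], and its generalized degrees of freedom (GDOF) region for all link strengths is given in [4]. Rate-limited cooperation without secrecy is treated in [5].

Untrusted relays are considered in [6], and helpers that are ignorant of the message in [7]. Li and Chen [8] showed that common randomness at the transmitters removes the secrecy penalty in the sum GDOF of the symmetric, fully connected interference channel. Their idea of jamming with a shared key and neutralizing it at a receiver is the closest precedent for the deterministic scheme below. A Z-IC with a key used for one-time padding and wiretap coding is studied in [9]. None of these works treats a Z-IC in which the rate and the leakage of the cooperative link are constrained separately.

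The Gaussian schemes below draw on lattice dirty paper coding [10], state masking [11], structured jamming [12], privacy amplification [13] and compound wiretap coding [14].

### B. Contributions

1. The capacity region of every binary linear deterministic Z-IC is found for all $C$ and $L$ (Theorem 1). The two benefits of cooperation turn out to use different resources: secrecy is limited by the capacity of the link, and interference mitigation by its leakage (Corollary 1).

2. The Gaussian capacity region is characterized to within one bit per user for all parameters (Theorem 4). The cases $C=0$ and $L\ge C$ sharpen the GDOF result of [4] for perfect channel knowledge and extend the two-bit result of [1]. For the symmetric channel with $1<\alpha<2$, the gap vanishes at high SNR.

3. A further outer bound for weak interference is derived from Young's inequality (Theorem 5). With unlimited link capacity, it is met up to a vanishing gap for the symmetric channel with $0<\alpha<1$, uniformly in $L$ (Theorem 6).

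*Notation:* Logarithms are to base 2. Write $\Gamma(x)=\frac12\log(1+x)$, $c(v)=\frac12\log(2\pi ev)$ and $x^+=\max\{x,0\}$. Block-length superscripts are omitted.

*Organization:* Section II gives the model. Section III treats the deterministic channel, and Secs. IV and V the Gaussian channel. Section VI gives examples and Sec. VII concludes. The longer proofs are in the Appendix.

## II. System Model

After scaling, the real Gaussian Z-IC is
$$Y_1=X+S+Z_1,\qquad Y_2=S+\sigma Z_2 .$$
The noises $Z_1,Z_2$ are standard Gaussian. Transmitter 1 sends $X$ with average power at most $P=\mathrm{SNR}_1>0$. Transmitter 2 sends $S$ with average power at most $Q=\mathrm{INR}>0$, and $\sigma^2=\mathrm{INR}/\mathrm{SNR}_2$. The symmetric channel of [1] has $\sigma^2=Q/P$ and $\alpha=\log Q/\log P$. Put $M=1+P$ and $g=\Gamma(Q/\sigma^2)$.

The deterministic Z-IC is
$$\mathbf y_1=\mathbf G_1\mathbf x_1\oplus\mathbf G_c\mathbf x_2,\qquad \mathbf y_2=\mathbf G_2\mathbf x_2,$$
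with arbitrary binary matrices. The symmetric model of [1] uses shift matrices with $m$ direct levels and $n$ cross levels, and has $\alpha=n/m$.

The messages $W_1,W_2$ are independent and uniform. For block length $N$, transmitter 2 maps $W_2$ stochastically to its input and a link message $V$ of at most $NC$ bits. When $C=\infty$, $V$ is unrestricted. Transmitter 1 maps $(W_1,V)$ stochastically to its input. Sending each $V$ one block early meets the causality requirement of [1] at no cost in rate.

A rate pair is achievable if both error probabilities vanish and
$$I(W_2;Y_1)=o(N),\qquad I(W_2;V)\le NL+o(N).\tag{1}$$
The second condition is the *leakage constraint*. It bounds everything that transmitter 1 learns about $W_2$. The closure of the achievable set is $\mathcal C(C,L)$, and $L\ge C$ gives the model of [1]. Receiver 2 learns nothing about $W_1$ under any code.

For both models, let $\mathcal O(C,L)$ be the set of nonnegative pairs with
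$$R_1\le a,\qquad R_2\le b,\qquad R_1+R_2\le a+p+C,\qquad R_1+R_2\le a+p+t+L.\tag{2}$$
The constants are given below, where $\mathcal B=\{\mathbf x:\mathbf G_c\mathbf x\in\operatorname{im}\mathbf G_1\}$.

| | Deterministic | Symmetric deterministic | Gaussian |
|---|---|---|---|
| $a$ | $\operatorname{rank}\mathbf G_1$ | $m$ | $\Gamma(P)$ |
| $t$ | $\operatorname{rank}[\mathbf G_1\ \mathbf G_c]-a$ | $(n-m)^+$ | $\Gamma(Q/M)$ |
| $p$ | $\dim\mathbf G_2(\ker\mathbf G_c)$ | $(m-n)^+$ | $(g-\Gamma(Q))^+$ |
| $b$ | $\dim\mathbf G_2\mathcal B$ | $(m-t)^+$ | $\Gamma(\min\{Q,M\}/\sigma^2)$ |

Let $s=b-p$. Two regions are *within $\delta$* if, for every pair in either, $((R_1-\delta)^+,(R_2-\delta)^+)$ lies in the other.

## III. Linear Deterministic Z-IC: Capacity Region

**Theorem 1.** For every deterministic Z-IC and all $C,L\ge0$, $\mathcal C(C,L)=\mathcal O(C,L)$. The region is achieved with perfect secrecy at receiver 1.

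*Proof:* The converse is in Appendix A. For achievability, the channel is first reduced to independent levels.

Choose $p$ vectors in $\ker\mathbf G_c$, and $s$ further vectors in $\mathcal B$, whose images under $\mathbf G_2$ form a basis of $\mathbf G_2\mathcal B$. The images of the $s$ vectors under $\mathbf G_c$ are linearly independent and lie in $\operatorname{im}\mathbf G_1$.

Next choose $t$ vectors spanning a complement of $\mathcal B$. Let $\Pi$ be a projection of receiver 2's space onto $\mathbf G_2\mathcal B$. By subtracting elements of $\mathcal B$, these $t$ vectors can be made to lie in $\ker(\Pi\mathbf G_2)$. Receiver 2 applies $\Pi$. In suitable bases, the channel then has:

- $a-s$ levels used only by user 1;
- $p$ levels used only by user 2;
- $s$ *shared* levels, on which receiver 1 sees the XOR of both inputs and receiver 2 sees the input of transmitter 2;
- $t$ *exposed* levels, on which receiver 1 sees the input of transmitter 2 alone.

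Each shared level is used in one of four ways. Here $u_i$ is a data bit of user $i$, and $k$ is a fresh uniform bit.

| Use | Transmitter 1 | Transmitter 2 | One exposed level | Link | Rates |
|---|---|---|---|---|---|
| User 1 only | $u_1$ | $0$ | unused | unused | $(1,0)$ |
| Jamming | $k$ | $u_2$ | unused | unused | $(0,1)$ |
| Disclosure | $u_1\oplus u_2$ | $u_2$ | unused | $u_2$ | $(1,1)$ |
| Blind cancelation | $u_1\oplus k$ | $u_2$ | $u_2\oplus k$ | $k$ | $(1,1)$ |

The first three uses appear in [1]. In the fourth, receiver 1 observes $u_2\oplus k$ and $u_1\oplus u_2\oplus k$, and their XOR is $u_1$. Receiver 1's observation is independent of $u_2$ in all four uses. Only disclosure leaks to transmitter 1.

Use blind cancelation on $s_0=\min\{C,t,s\}$ levels and disclosure on $s_1=\min\{C-s_0,L,s-s_0\}$ levels, with time sharing for fractions. Then $s_0+s_1=\min\{C,t+L,s\}$. Dividing the remaining shared levels between the first two uses traces the dominant face of (2). ∎

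Let $\mathcal C_0(L)$ be the capacity region with a link of capacity $L$ when both conditions in (1) are dropped.

**Corollary 1.** For the deterministic Z-IC, $\mathcal C(C,L)=\mathcal C(C,\infty)\cap\mathcal C_0(L)$.

*Proof:* With all random bits set to zero, the scheme above remains reliable and needs at most $L$ link bits. This gives one inclusion. For the other, the first three bounds in (2) hold on $\mathcal C(C,\infty)$. The fourth holds on $\mathcal C_0(L)$, because its proof does not use secrecy at receiver 1. ∎

*Remarks:*

- In the symmetric model with $\alpha\le1$, one has $t=0$. The region depends only on $\min\{C,L\}$, so every bit gained by cooperation costs one bit of leakage.
- For $\alpha\ge3/2$, one has $t\ge s$, and the region does not depend on $L$. A key shared in advance by the transmitters then gives the entire gain found in [1].
- With $L=0$, the link is useless on each of the channels $(m,n)=(1,1)$ and $(1,2)$. When the two are used in parallel, one key bit raises the sum capacity from 2 to 3.

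## IV. Gaussian Z-IC: Achievable Schemes

Two schemes are used. In the first, transmitter 1 learns only the cloud center of a superposition code. In the second, it receives a noisy copy of the interfering codeword.

### A. Encoding and decoding

Group the channel uses into symbols of dimension $d$. Fix auxiliary variables $T,K,U$ and inputs $S,X\in\mathbb R^d$ that meet the power constraints. Assume that $U$ is independent of $(T,K,S)$ and that $X-(T,K,U)-S$ is a Markov chain.

Draw a public i.i.d. sequence $T$ and i.i.d. codewords $U(w_1)$. Conditionally on $T$, draw cloud centers $K(k)$ and their satellites $S(k,j)$, where $k$ and $j$ are binary strings. Fix a binary matrix $\mathbf H$.

To send $w_2$, transmitter 2 picks $(k,j)$ uniformly subject to $\mathbf H(k,j)=w_2$. It transmits $S(k,j)$ and sends $k$ over the link. Transmitter 1 generates $X$ symbol by symbol from $T$, $K(k)$ and $U(w_1)$. Receiver 1 decodes $w_1$, and receiver 2 decodes $(k,j)$.

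Define
$$I_1=\tfrac1dI(U;Y_1|T),\qquad I_2=\tfrac1dI(K,S;Y_2|T),$$
$$I_s=\tfrac1dI(S;Y_2|K,T),\qquad I_e=\tfrac1dI(K,S;Y_1|U,T).$$

**Theorem 2.** The region $\mathcal C(C,L)$ contains all nonnegative pairs with
$$R_1\le I_1,\qquad R_2\le\big(\min\{I_2-I_e,\ I_s-I_e+C,\ I_s+L\}\big)^+.\tag{3}$$
For $L=0$, the link message can be made exactly independent of $W_2$.

*Proof:* See Appendix B.

### B. Cooperation through a noisy copy

**Theorem 3.** Let $(S,V)$ be centered, jointly Gaussian scalars with $\mathbb ES^2=Q$ and $\mathbb EV^2\le P$. Then $\mathcal C(\infty,L)$ contains all nonnegative pairs with
$$R_1\le\Gamma\!\left(\frac{P-\mathbb EV^2}{1+\mathbb E(S+V)^2}\right),\qquad R_2\le g-\max\{I(S;S+V+Z_1),\ I(S;V)-L\}.$$

*Proof:* See Appendix B.

*Remarks:*

1. In Theorem 2, $K$ will be the interference reduced modulo a lattice. This residue is all that a lattice dirty paper encoder uses, and the lattice point stays hidden from transmitter 1.
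2. In Theorem 3, transmitter 1 adds $V$ to its own codeword. The noise in $V$ both limits what transmitter 1 learns and jams receiver 1.

## V. Approximate Capacity Characterization of the Gaussian Z-IC

### A. Finite bit gap result on the capacity region

**Theorem 4.** For all $P,Q,\sigma,C,L$, one has $\mathcal C(C,L)\subseteq\mathcal O(C,L)$, and the two regions are within one bit. If $\sigma\ge1$, $Q/P\to\infty$ and $\sigma^2/P\to0$, they are within $o(1)$, uniformly in $C$ and $L$.

*Proof:* See Appendices A and C.

*Remarks:*

1. The second statement covers the symmetric channel with $1<\alpha<2$ as $P\to\infty$.
2. As in Corollary 1, $\mathcal C(C,\infty)\cap\mathcal C_0(L)\subseteq\mathcal O(C,L)$. Every pair in this intersection is therefore achievable under (1) after losing at most one bit per user.

### B. Weak interference: a vanishing gap

For $\sigma<1$, the bounds in (2) miss a conflict between the two conditions in (1). Transmitter 1 knows $X$, receiver 1 sees $X+S$ in noise, and both must be nearly independent of $S$. This forces $X+S$ to have large entropy even when $W_1$ is given, which lowers the rate of user 1.

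For $R_2\le g$ and $0\le\theta<1$, define $\rho=\sigma^22^{2(R_2-L)}$ and
$$\psi_\theta=\max\Big\{\frac\pi2,\ \arcsin2^{R_2-L-g}+\arcsin\big(\sqrt{1-\theta^2}\,2^{R_2-g}\big)\Big\}.$$

**Theorem 5.** Let $\sigma<1$ and $L<\infty$. For every $C$, each pair in $\mathcal C(C,L)$ satisfies $R_2\le g$ and
$$\big(1+(\sqrt P+\sqrt Q)^2\big)2^{-2R_1}\ \ge\ \max\Big\{1-\sigma^2+\rho,\ \frac{\rho}{\sin^2\psi_\sigma}\Big\}.\tag{4}$$

*Proof:* See Appendix D.

**Theorem 6.** Let $Q\to\infty$, $Q/P\to0$ and $\sigma\to0$. Uniformly in $0\le L<\infty$, the region $\mathcal C(\infty,L)$ is within $o(1)$ of the set of nonnegative pairs with
$$R_2\le g,\qquad R_1\le a-\tfrac12\log\Big(1+\frac{\rho}{\sin^2\psi_0}\Big).\tag{5}$$

*Proof:* See Appendix E.

*Remarks:*

1. The hypotheses cover the symmetric channel with $0<\alpha<1$ as $P\to\infty$.
2. Let $L=0$ and $r=2^{2(R_2-g)}$. For $r\ge\frac12$,
$$\frac{\rho}{\sin^2\psi_0}=\frac{Q+\sigma^2}{4(1-r)}.$$
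The boundary therefore bends within the last half bit of user 2's rate.
3. The formula of Corollary 1 fails for the Gaussian channel. In the regime of Theorem 6, the pair $(\Gamma(P/(1+Q)),g)$ lies in $\mathcal C_0(0)$ by treating interference as noise. It lies in $\mathcal C(\infty,\infty)$ by zero forcing. In $\mathcal C(\infty,0)$, however, this value of $R_1$ forces $r\le\frac34+o(1)$. User 2 loses $\frac12\log\frac43\approx0.21$ bit in the limit.

## VI. Numerical Results and Discussion

### A. Deterministic Z-IC

Theorem 1 gives the following sum capacities, normalized by $m$. By Theorem 4, they are also the secure sum GDOF of the symmetric Gaussian channel.

| | $\alpha\le1$ | $1\le\alpha\le\frac32$ | $\frac32\le\alpha\le2$ | $\alpha\ge2$ |
|---|---|---|---|---|
| No link | $2-\alpha$ | $1$ | $1$ | $1$ |
| $C=\infty$, $L=0$ | $2-\alpha$ | $\alpha$ | $3-\alpha$ | $1$ |
| $C=L=\infty$ | $2$ | $3-\alpha$ | $3-\alpha$ | $1$ |

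With an untrusted transmitter, stronger interference helps on $1<\alpha<3/2$, because it creates exposed levels on which ciphertext can be sent.

### B. Gaussian Z-IC

Take the symmetric channel with $P=10^4$ and $Q=10^6$. Without a link, the sum rate is at most $6.644$ bits. With any link and complete trust, $R_1\le6.644$ and $R_2\le3.330$. Mode D of Appendix C achieves $(6.643,3.314)$ with $C=3.33$ and $L=0$. A key that carries no information about $W_2$ thus comes within $0.02$ bit of full cooperation.

Now take the symmetric channel with $P=10^6$, $Q=10^3$, $C=\infty$ and $L=0$. At $R_1=\Gamma(P/(1+Q))$, Theorems 3 and 5 place the largest $R_2$ between $g-0.21$ and $g-0.19$.

## VII. Conclusions

A leakage constraint at the cooperating transmitter separates the two roles of cooperation in the Z-IC. The separation is exact for linear deterministic channels. For Gaussian channels, the corresponding bounds are within one bit of capacity, and Young's inequality identifies a loss that persists at high SNR. The exact Gaussian region at finite SNR remains open. Vanishing-gap results are also not obtained here for $\alpha\in\{1,2\}$, or for $\alpha<1$ with a finite link capacity.

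## Appendix

### A. Proof of the outer bound (2)

The Gaussian case is treated first. For every code, $W_1$ is independent of $(W_2,V,S)$, and $(W_1,X)-V-(W_2,S)$ is a Markov chain. Fano's inequality and (1) give $I(W_2;W_1,Y_1)=o(N)$. Only the marginal laws of the two noises matter, so they may be coupled freely. Terms of order $o(N)$ are omitted below.

*1) Individual rates.* One has
$$NR_1\le I(W_1;Y_1|V,S)=I(W_1;X+Z_1|V)\le Na.\tag{6}$$
With independent noises,
$$NR_2\le I(W_2;Y_2|Y_1)\le h(Y_2|Y_1)-Nc(\sigma^2).$$
Bounding $h(Y_2|Y_1)$ by $h(Y_2)$ and by $h(Y_2-Y_1)$ gives $R_2\le b$.

*2) A common step.* Let $\tilde Y=S+Z_1$. Then
$$NR_2\le I(W_2;V,Y_2)\le I(W_2;V,\tilde Y)+Np.\tag{7}$$
For $\sigma\ge1$, this holds because $Y_2$ is a degraded version of $\tilde Y$. For $\sigma<1$, couple $\tilde Y$ as a degraded version of $Y_2$. The difference of the two mutual informations is then
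$$I(W_2;Y_2|\tilde Y,V)\le h(Y_2|\tilde Y)-h(\sigma Z_2|Z_1)\le Np,$$
where the last step uses linear estimation and the maximum entropy bound.

*3) The bound involving $C$.* Since $\tilde Y=Y_1-X$,
$$\begin{aligned}I(W_2;V,\tilde Y)&\le I(W_2;W_1,Y_1)+H(V)+I(W_2;X|W_1,Y_1,V)\\&\le NC+I(X;W_2,S,Y_1|W_1,V)\\&=NC+I(X;X+Z_1|W_1,V).\end{aligned}$$
Combining this with (6) and (7) gives
$$N(R_1+R_2)\le N(p+C)+I(X;X+Z_1|V)\le N(a+p+C).$$

*4) The bound involving $L$.* By (1) and the Markov chain,
$$I(W_2;V,\tilde Y)\le NL+I(S;Y_1|X,V).$$
Also $NR_1\le I(X;Y_1|V)$. Hence
$$N(R_1+R_2)\le N(p+L)+I(X,S;Y_1|V).$$
The inputs are independent given $V$, so the last term is at most $N\Gamma(P+Q)=N(a+t)$. Secrecy at receiver 1 was not used in this step or in (7).

*5) Deterministic model.* Set $X=\mathbf G_1\mathbf x_1$, $S=\mathbf G_c\mathbf x_2$ and $Z_1=0$. The same steps apply, using
$$H(X)\le Na,\quad H(Y_2|Y_1)\le Nb,\quad H(Y_2|S)\le Np,\quad H(Y_1)\le N(a+t).\qquad∎$$

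### B. Proofs of Theorems 2 and 3

The following form of the leftover hash lemma [13] is used. Let $B$ be uniform on $\{0,1\}^\ell$, let $E$ have conditional density $f(e|B)$, and let $f_0$ be any probability density. Let $\mathbf H$ be a uniformly random binary $\ell'\times\ell$ matrix. Consider the total variation distance between the law of $(\mathbf HB,E)$ and the product of the uniform law with the law of $E$. For every $\gamma$, its expectation is at most
$$\Pr\Big\{\log\frac{f(E|B)}{f_0(E)}>\gamma\Big\}+2^{(\ell'+\gamma-\ell)/2}.\tag{8}$$
To obtain (8), discard the displayed event and apply the Cauchy–Schwarz inequality, noting that distinct strings collide with probability $2^{-\ell'}$. If $\ell'=O(N)$, a vanishing distance implies $I(\mathbf HB;E)=o(N)$.

*1) Theorem 2.* Choose the rates $R_j$ and $R_k$ of the two indices slightly below $I_s$ and $\min\{C,I_2-I_s\}$, or equal to zero when these vanish. Let $(k,j)$ be uniform. Receiver 2 decodes both indices by the superposition coding theorem. Averaged over codebooks, the transmitted and received symbols are i.i.d., so receiver 1 decodes at any rate below $I_1$.

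Condition on the codebooks and on $W_1$, and apply (8) with $B=(k,j)$ and $E=Y_1$. Take $f_0$ to be the product density of $Y_1$ given $(U,T)$. Averaged over codebooks, the log-likelihood ratio is an i.i.d. sum with mean $NI_e$. Hence $W_2=\mathbf H(k,j)$ is secret from receiver 1 whenever $R_2<R_k+R_j-I_e$.

Let $\mathbf H_j$ consist of the columns of $\mathbf H$ that multiply $j$, and take $R_2\ne R_j$. With probability tending to one, both $\mathbf H$ and $\mathbf H_j$ have full rank. Then $W_2$ is uniform, the encoder of Sec. IV-A produces uniform $(k,j)$, and
$$I(W_2;k)=\operatorname{rank}\mathbf H-\operatorname{rank}\mathbf H_j=N(R_2-R_j)^+.$$
This is at most $NL$ when $R_2<R_j+L$, and it is zero when $R_2<R_j$.

By Markov's inequality and the law of large numbers, some realization of the codebooks and $\mathbf H$ has all these properties, with powers at most $P+o(1)$ and $Q+o(1)$. Appending $o(N)$ idle slots restores the power constraints. This proves (3).

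*2) Theorem 3.* Use an i.i.d. Gaussian codebook $S(j)$ of rate slightly below $g$, and let $W_2=\mathbf Hj$. Transmitter 2 generates the link message by passing $S(j)$ through the memoryless channel from $S$ to $V$. Transmitter 1 adds $V$ to a Gaussian codeword of power $P-\mathbb EV^2$. Receiver 1 treats $S+V+Z_1$ as noise, which gives the stated $R_1$.

Apply (8) twice, with the product marginal densities as $f_0$. With $E=S+V+Z_1$, it shows that $W_2$ is secret from receiver 1. With $E=V$, it shows that the first $N(R_2-L)^+$ bits of $W_2$ are secret from transmitter 1. The remaining bits leak at most $NL$. A code is selected as above. ∎

### C. Proof of achievability in Theorem 4

*1) Preliminary cases.* If $b\le1$, the pair $(a,0)$ suffices. Otherwise $\sigma^2<\min\{Q,M\}/3$. Put $w=g-t$. Then
$$2^{2(b-w)}=\begin{cases}1+Q/M,&Q\le M,\\[2pt]1+\dfrac{M^2+\sigma^2Q}{M(Q+\sigma^2)},&Q>M,\end{cases}\qquad\text{so}\quad w\le b\le w+\tfrac12.\tag{9}$$

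Two more cases follow from Theorem 2 with Gaussian inputs and constant $T,K$.

- If $P\le3$, then $a\le1$. Taking $U$ constant achieves $(0,w)$.
- If $Q\le3$, taking $U=X$ achieves $R_1\ge a-1$ and $R_2=g-\Gamma(Q)\ge b-1$.

Assume from now on that $P,Q>3$.

*2) Reduction to two modes.* Two choices of variables will be constructed with $I_2=g$ and the following lower bounds, for $\delta=1$.

| | $I_1$ | $g-I_e$ | $I_s-I_e$ | $I_s$ |
|---|---|---|---|---|
| Mode D | $a-\delta$ | $b-\delta$ | $p-\delta$ | $p+t-\delta$ |
| Mode J | $a-s-\delta$ | $b-\delta$ | $b-\delta$ | $b+t-\delta$ |

Concatenate independent copies of the modes into one symbol, using mode J for a fraction $\tau$ of the dimensions. The four informations average, so Theorem 2 achieves
$$\big(a-\tau s-\delta,\ \ \min\{b,\ p+\tau s+C,\ p+\tau s+t+L\}-\delta\big).$$
Given $(R_1,R_2)\in\mathcal O(C,L)$, take the largest $\tau\in[0,1]$ with $a-\tau s\ge R_1$. Either $\tau=1$ or $\tau s=a-R_1$. In both cases, (2) shows that the displayed pair dominates $(R_1-\delta,R_2-\delta)$.

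*3) Lattices.* By [16], there are lattices in $\mathbb R^d$ that are good for both quantization and Gaussian noise. Scale them so that the uniform law on the Voronoi cell has power $\nu$ per dimension. The two properties then say:

- the cell has log-volume $d\,c(\nu)+o(d)$;
- Gaussian noise of any fixed variance $v<\nu$ leaves the cell with probability $\epsilon_d\to0$.

Write $[x]$ for the reduction of $x$ into the cell. For $G\sim\mathcal N(0,v\mathbf I)$,
$$h([G])=d\,c(\min\{v,\nu\})+o(d).\tag{10}$$

To prove (10), let $\lambda=G-[G]$. Then $h(G)-h([G])=H(G\,|\,[G])\le H(\lambda)$, and $\|\lambda\|\le2\|G\|$. Suppose $v<\nu$. Adding an independent vector uniform on the cell and applying the maximum entropy bound gives
$$H(\lambda)\le1+\epsilon_d\,d\,\Gamma\big(4v/(\nu\epsilon_d)\big)+o(d)=o(d).$$
For $v\ge\nu$, note that $h([G])$ is nondecreasing in $v$ and at most the log-volume.

Terms that vanish as $d\to\infty$ are omitted below, since $\mathcal C(C,L)$ is closed.

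*4) Mode D (dirty paper coding from a residue).* Let $(q_1,q_2)=(0,0)$ if $\sigma\ge1$, and $(q_1,q_2)=(1,2)$ if $\sigma<1$. Let $S',S'',J$ be independent white Gaussian vectors of powers $Q-q_2$, $q_2$ and $q_1$. Put
$$\nu=P-q_1,\qquad \beta=\frac{P-q_1}{M+q_2},\qquad z=\frac{Q-q_2}{M+q_2}.$$
Take $T$ constant and $U$ uniform on the cell, and set
$$S=S'+S'',\qquad K=[\beta S'],\qquad X_0=[U-K],\qquad X=X_0+J.$$
The vector $X_0$ is uniform on the cell and independent of $(S',S'')$, and $I_2=g$.

Modulo the lattice,
$$\beta Y_1-U\equiv-(1-\beta)X_0+\beta(S''+J+Z_1).$$
The right side has power $\beta(1+q_1+q_2)$. Therefore
$$I_1\ge\tfrac12\log\frac{M+q_2}{1+q_1+q_2}\ge a-1.$$
Moreover,
$$I_1+I_e=\tfrac1dI(U,K,S;Y_1)\le\tfrac12\log\frac{M+Q}{1+q_1}.$$
It follows that
$$I_e\le\bar I:=\Gamma\Big(\frac{q_2}{1+q_1}\Big)+\Gamma(z),\qquad\text{and}\quad t\le\bar I\le t+\tfrac12 .$$

Given $Y_2$, the vector $S'$ is Gaussian with variance
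$$\frac{(Q-q_2)(q_2+\sigma^2)}{Q+\sigma^2}\le q_2+\sigma^2\le\frac{\nu}{\beta^2}.$$
Applying (10) to both terms of $I(K;Y_2)=h(K)-h(K|Y_2)$ gives
$$I_s=g-\tfrac1dI(K;Y_2)=\Gamma(q_2/\sigma^2)+\big(\tfrac12\log\beta z\big)^+.$$
Since $P>3$, one has $1/\beta\le3$, and so
$$\Gamma(z)-\big(\tfrac12\log\beta z\big)^+\le\Gamma(1/\beta)\le1.$$
For $\sigma<1$, also $\Gamma(2/\sigma^2)\ge\frac12+\frac12\log(1/\sigma^2)\ge\frac12+p$. Thus $I_s\ge p+\bar I-1$ in both cases. Together with (9), these bounds give the first row of the table.

*5) Mode J (jamming).* Let $P_0=\min\{P,Q\}$, and take $K$ constant. Let $S,X_0,X_1$ be independent white Gaussian vectors of powers $Q$, $P_0$ and $P-P_0$. Set $X=X_0+X_1$.

If $\sigma<1$, take $T$ constant and $U=X_1$. Then
$$I_2=I_s=g,\qquad I_1=\tfrac12\log\frac{M+Q}{1+P_0+Q},\qquad I_e\le\Gamma(Q/P_0).$$

If $\sigma\ge1$, use the lattice with $\nu=Q\sigma^2/(Q+\sigma^2)$, which is less than $P_0$. Take $T=[S]$ and $U=(X_1,[X_0])$. The variance of $S$ given $Y_2$ is $\nu$, so (10) gives $I(T;Y_2)=o(d)$. Hence $I_2=I_s=g$ again.

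Since $[Y_1-X_1-T]=[X_0+Z_1]$, the chain rule and (10) give
$$I_1\ge\tfrac12\log\frac{M+Q}{1+P_0+Q}+\tfrac12\log\nu.$$
Given the residues $[X_0]$ and $[S]$, the vectors $X_0$ and $S$ are discrete. Revealing $Z_1$ to receiver 1 and using (10) gives
$$d\,I_e\le H\big(S+X_0\,\big|\,[S+X_0]\big)-H\big(X_0\,\big|\,[X_0]\big)=d\,\Gamma(Q/P_0).$$

Now use $g=p+\Gamma(Q)$ in the first case and $g+\frac12\log\nu=\frac12\log Q$ in the second. In both,
$$I_1\ge a+p-w-\Gamma\Big(\frac{1+P_0}{Q}\Big)\ge a-s-1.$$
If $Q\le P$, then $g-I_e\ge b-\frac12$. If $Q>P$, then $g-I_e\ge w-\Gamma(1/P)\ge b-1$. Finally, $I_s=w+t\ge b+t-\frac12$. This gives the second row.

*6) Vanishing gap.* Suppose $\sigma\ge1$, $Q/P\to\infty$ and $\sigma^2/P\to0$. Mode D then has $I_1\ge a$ and $\bar I=t$. The remaining losses are
$$b-w,\qquad \Gamma(z)-\tfrac12\log\beta z,\qquad \Gamma(M/Q),\qquad \Gamma(1/P).$$
All four tend to zero, and none depends on $C$ or $L$. ∎

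### D. Proof of Theorem 5

The bound $R_2\le g$ follows from $b\le g$. To absorb $o(N)$ terms, replace $R_2$ by $R_2-\epsilon$ in all definitions, and let $\epsilon\to0$ at the end.

As in the degraded representation of the Z-IC [17], write $Z_1=\sigma Z_2+Z'$, where $Z'$ is independent Gaussian noise of variance $1-\sigma^2$. Put $Y_0=X+Z'$, so that $Y_1=Y_0+Y_2$. Define $\phi_0,\phi_1\in(0,\pi/2)$ by
$$\sin\phi_0=2^{R_2-L-g},\qquad \sin\phi_1=\sqrt{1-\sigma^2}\,2^{R_2-g}.$$

*1) Entropy constraints.* The leakage constraint gives
$$N(R_2-L)\le I(W_2;Y_2|V)\le h(Y_2|V)-Nc(\sigma^2).$$
Since $(Y_0,W_1)-V-Y_2$ is a Markov chain, $h(Y_2|Y_0,W_1)\ge h(Y_2|V)\ge Nc(\rho)$.

Secrecy at receiver 1 gives
$$NR_2\le I(W_2;Y_2|Y_1,W_1)\le h(Y_2|Y_1,W_1)-Nc\big(\sigma^2(1-\sigma^2)\big).$$
These two bounds and the power constraint can be written as
$$h(Y_2|Y_i,W_1)\ge Nc\big((Q+\sigma^2)\sin^2\phi_i\big)\quad(i=0,1),\qquad h(Y_2|W_1)\le Nc(Q+\sigma^2).\tag{11}$$

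By Fano's inequality,
$$NR_1\le Nc\big(1+(\sqrt P+\sqrt Q)^2\big)-h(Y_1|W_1)+o(N).$$
It therefore suffices to bound $h(Y_1|W_1)$ from below.

*2) The first term of (4).* The conditional entropy power inequality gives
$$h(Y_1|W_1)\ge h(Y_1|X,V,W_1)=h(Y_2+Z'|V)\ge Nc(\rho+1-\sigma^2).$$
This also proves the second term when $\phi_0+\phi_1\le\pi/2$.

*3) The second term of (4).* The sharp Young (geometric Brascamp–Lieb) inequality has the following entropy form [15]. Suppose unit vectors $e_i\in\mathbb R^2$ and weights $\lambda_i\ge0$ satisfy $\sum_i\lambda_ie_ie_i^{\mathsf T}=\mathbf I$. Then every random vector $\xi\in\mathbb R^2$ with finite second moment and finite entropy satisfies
$$h(\xi)\le\sum_i\lambda_i\,h(e_i^{\mathsf T}\xi).\tag{12}$$
The chain rule extends (12) to sequences of $N$ such vectors, and it may be conditioned on $W_1$.

Suppose $\phi_0+\phi_1>\pi/2$. Draw a triangle with side vectors $v_0$, $v_2$ and $v_1=v_0+v_2$. Let its base $v_2$ have squared length $Q+\sigma^2$, and let side $v_i$ meet the base at angle $\phi_i$ for $i=0,1$. The triangle is acute, and the law of sines gives
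$$|v_1|^2=\frac{\rho}{\sin^2(\phi_0+\phi_1)}.$$

Set $e_i=v_i/|v_i|$. Let $\lambda_i$ be one minus the product of the cotangents of the two angles adjacent to side $i$. Then $0<\lambda_i<1$ and $\sum_i\lambda_i=2$, and direct substitution gives $\sum_i\lambda_ie_ie_i^{\mathsf T}=\mathbf I$.

Define $\xi$ symbol by symbol through $Y_i=v_i^{\mathsf T}\xi$ for $i=0,1,2$. Put
$$\eta=\tfrac1Nh(\xi|W_1)-2c(1),\qquad \eta_i=\tfrac1Nh(e_i^{\mathsf T}\xi|W_1)-c(1).$$
These are finite because $Y_0$ and $Y_2$ contain independent Gaussian noises. For $i=0,1$, a change of variables gives
$$\tfrac1Nh(Y_2|Y_i,W_1)=\eta-\eta_i+c\big((Q+\sigma^2)\sin^2\phi_i\big).$$
Thus (11) says that $\eta_0\le\eta$, $\eta_1\le\eta$ and $\eta_2\le0$.

By (12), $\eta\le\lambda_0\eta+\lambda_1\eta_1$. Consequently,
$$(1-\lambda_0)\eta_1\le(1-\lambda_0)\eta\le\lambda_1\eta_1 .$$
Since $\lambda_0+\lambda_1-1=1-\lambda_2>0$, this forces $\eta_1\ge0$. Equivalently, $h(Y_1|W_1)\ge Nc(|v_1|^2)$, which completes the proof of (4). ∎

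### E. Proof of Theorem 6

Let $F(R_2)=1+\rho/\sin^2\psi_0$. This function is increasing. Fix $\epsilon>0$, and let primes denote quantities evaluated at $R_2'=R_2-\epsilon$.

For $R_2\le g$, $\sin\psi_0'$ is bounded below by a positive constant that depends only on $\epsilon$. Hence $F(R_2')=O(Q)=o(P)$. Also $F(0)=1+o(1)$, and $(a,0)$ is achievable. These facts cover the cases in which a reduced rate is clipped at zero. All estimates below are uniform in $L$ and $R_2$.

*1) Converse.* Eventually $2^{-\epsilon}\le\sqrt{1-\sigma^2}$, so $\psi_0'\le\psi_\sigma$. The right side of (4) is then at least
$$\max\{1-\sigma^2+\rho',\ \rho'/\sin^2\psi_0'\}.$$

If $\rho'>\sqrt Q$, the second term is $(1-o(1))F(R_2')$. If $\rho'\le\sqrt Q$, then $2^{2(R_2'-L-g)}=\rho'/(Q+\sigma^2)\to0$. In that case $\sin\psi_0'\to1$, and the first term is $(1-o(1))F(R_2')$.

Since $1+(\sqrt P+\sqrt Q)^2=(1+o(1))M$, it follows that
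$$R_1\le a-\tfrac12\log F(R_2')+o(1).$$

*2) Achievability.* Let $(R_1,R_2)$ satisfy (5). Put $\phi_0=\arcsin2^{R_2'-L-g}$ and $\phi_1=\psi_0'-\phi_0$. Then $\phi_1<\pi/2$ and $\sin\phi_1\ge2^{R_2'-g}$.

Choose jointly Gaussian $(S,V)$ so that $V$, $S$ and $S+V$ form a triangle in $L^2$. Its base is $S$, with $\mathbb ES^2=Q$, and the sides $V$ and $S+V$ meet the base at angles $\phi_0$ and $\phi_1$. Then
$$I(S;V)=-\log\sin\phi_0=g-R_2'+L,$$
$$I(S;S+V+Z_1)\le-\log\sin\phi_1\le g-R_2'.$$
The law of sines gives
$$1+\mathbb E(S+V)^2\le F(R_2'),\qquad \mathbb EV^2\le Q/\sin^2\psi_0'=o(P).$$
Theorem 3 therefore achieves rate $R_2'$ for user 2. For user 1, it achieves at least
$$\tfrac12\log\frac{M-\mathbb EV^2}{F(R_2')}\ge R_1-o(1).$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎
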